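**Research Article**

Claude

*Autonomous unpublished manuscript*

# Nonuniqueness and Singularity of the FB System for Arbitrarily Small Coulomb Friction in Three-Dimensional Isotropic Elasticity

Static contact with Coulomb friction is a second-order cone complementarity problem, and it has long been asked whether its solution is unique when the friction coefficient is small. We answer this question negatively in three dimensions. Fix a homogeneous isotropic compressible linearly elastic body whose contact boundary is smooth and does not touch the clamped part. For every positive friction coefficient there is a body force, of any prescribed finite smoothness, with two distinct solutions. For a periodic layer, the two solutions can be taken analytic and strictly complementary. For trilinear finite elements on uniform dyadic meshes of this layer, with mesh size $h$, the friction thresholds for uniqueness and for nonsingularity of Clarke's Jacobian of the Fischer-Burmeister (FB) system both have the exact order $h^{1/2}$.

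## 1. Introduction

The static contact problem with Coulomb friction for an elastic body $\Omega\subset\mathbb R^3$ asks for a displacement $u$ such that

$$-\operatorname{div}\sigma(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \sigma(u)\nu=0\ \text{ on }\Gamma_N,\tag{1}$$

$$w\ge0,\qquad pw=0,\qquad |q|\le\mu p,\qquad q\cdot v=-\mu p|v|\qquad\text{on }\Gamma_C.\tag{2}$$

Here $\Gamma_D,\Gamma_N,\Gamma_C$ partition $\partial\Omega$, $\nu$ is the outer normal, and $\mu>0$ is the friction coefficient. The slip $v$, the gap $w$, the friction force $q$, and the pressure $p$ are defined by

$$u=v-w\nu,\qquad \sigma(u)\nu=q-p\nu,\qquad v\cdot\nu=q\cdot\nu=0.$$

The material is homogeneous and isotropic. With the shear modulus as the unit of stress,

$$\sigma(u)=\lambda(\operatorname{div}u)I+\nabla u+\nabla u^T,\qquad -\tfrac23<\lambda<\infty.$$

Let $\mathcal K\subset\mathbb R^3$ be the second-order cone. By an observation of de Saxcé and Feng [2], condition (2) says that $x=(\mu p,q)$ and $y=(w+\mu|v|,\mu v)$ belong to $\mathcal K$ and are orthogonal. It is therefore equivalent to

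$$\Phi(v,w,q,p):=\phi_{\rm FB}(x,y)=x+y-\sqrt{x^2+y^2}=0,\tag{3}$$

where the squares and the root refer to the Jordan product. We call (1) and (3) the FB system. Newton methods for frictional contact are developed, for example, in [3], which uses (3), and in [4].

Pan, Bi, and Chen [1] considered a local minimizer of a nonlinear second-order cone program satisfying Robinson's constraint qualification. They proved that nonsingularity of Clarke's Jacobian of the FB system characterizes strong regularity. Their proof uses the inequality $\langle\Delta x,\Delta y\rangle\le0$ on the kernel of each element of $\partial\phi_{\rm FB}$ [1, Lemma 17]. Because of the term $\mu|v|$, friction falls outside their setting, and the corresponding inequality for a difference of two solutions of (2) is

$$\Delta p\,\Delta w+\Delta q\cdot\Delta v\le\mu|\Delta p|\,|\Delta v|.\tag{4}$$

The left side integrates to twice the elastic energy of the difference, while the right side carries the factor $\mu$. This suggests the following question. For a fixed body, do uniqueness and nonsingularity hold for all loads once $\mu$ is small enough?

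The uniqueness question goes back to Duvaut and Lions [5]. Existence for small $\mu$ was proved for a strip by Nečas, Jarušek, and Haslinger [6], and later for general bodies; see [7]. The known examples of nonuniqueness require $\mu$ to be large relative to the body [8, 9]. Renard [10] proved uniqueness when one solution satisfies a regularity and smallness condition. Ballard [11] obtained nonuniqueness with small friction for a finite-dimensional quasi-static evolution. To the best of our knowledge, the static continuum question has remained open; see [12].

For finite elements, Haslinger [13] proved uniqueness below a mesh-dependent threshold, and the standard estimate of it is $c\,h^{1/2}$ [12]. Critical coefficients of fixed discrete systems are characterized in [14]. We know of no earlier proof that the decay in $h$ is necessary.

In this paper we show that no friction coefficient is small enough in three dimensions. If $\Gamma_C$ is smooth and does not touch $\Gamma_D$, then for every $\mu>0$ some load has two solutions (Theorem 9). For a periodic layer, nonuniqueness and singularity of the linearized FB system occur even under strict complementarity (Theorem 11). For uniform dyadic trilinear meshes of that layer, the order $h^{1/2}$ is sharp (Theorem 13).

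The proof constructs the difference of the two solutions first, and the load afterwards. A small, rapid ripple transverse to $\Delta v$ hardly changes $\Delta v$, but it creates a large pressure difference on the right side of (4). The curvature of $\mathcal K$, which appears in [1, Proposition 16], allows the accompanying transverse friction force to be absorbed. The ripple is in the spirit of Nash's construction [15]. To localize it, we use the duality between unique continuation and approximation, as in [16].

Throughout, $B_r\subset\mathbb R^2$ is the open disc of radius $r$ about the origin, and $|D|=(-\Delta)^{1/2}$. The space $H^s_Z$ consists of the elements of $H^s(\mathbb R^2)$ supported in $Z$. We put

$$\gamma:=\frac{\lambda+1}{\lambda+3}\in(0,1).$$

Except when the layer is discussed, we make the following assumption.

**(A)** $\Omega$ is a bounded Lipschitz domain, and $\Gamma_D,\Gamma_C$ are nonempty relatively open subsets of $\partial\Omega$. The set $\overline{\Gamma_C}$ lies in a relatively open $C^\infty$ part $\Sigma$ of $\partial\Omega$ that is disjoint from $\overline{\Gamma_D}$.

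## 2. Preliminary Results

We call $z=(v,w,q,p)$ a *state*. A state is *sliding* if

$$w=0,\qquad p>0,\qquad v\neq0,\qquad q=-\mu p\,v/|v|.$$

The sliding states form a smooth manifold on which $\Phi=0$. At such a state, $x$ and $y$ are nonzero complementary boundary points of $\mathcal K$. Hence strict complementarity holds, and $\Phi$ is differentiable there [1, Corollary 10].

Define

$$\Theta(\eta,m):=\begin{cases}|m|,&\text{if }\eta\ne0\text{ and }0<m/\eta<1,\\-|m|,&\text{otherwise,}\end{cases}$$

$$\mathcal S:=\{(\xi,\eta,m)\in\mathbb R^3:\ \xi<\Theta(\eta,m)\}.$$

The function $\Theta$ is positively homogeneous and lower semicontinuous. Thus $\mathcal S$ is an open cone. It contains $(-1,0,0)$ and is stable under decreasing $\xi$.

**Definition 1.** A tangential field $v$ and a continuous traction $(q,p)$ are *admissible* on a compact set $Z$ if there are smooth orthonormal tangent fields $n,n^\perp$ and a smooth function $a\ge0$, defined near $Z$, such that $v=an$ near $Z$ and

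$$(q\cdot n,\ q\cdot n^\perp,\ \mu p)\in\mathcal S\quad\text{on }Z.$$

The next lemma shows that admissible data are differences of solutions of (2).

**Lemma 2.** *Let $v$ and $(q,p)$ be admissible on $Z$.*

(a) *Near $Z$ there are states $z_\pm=(v_\pm,0,q_\pm,p_\pm)$ satisfying (2) with $p_\pm>0$ and $z_+-z_-=(v,0,q,p)$. The fields $v_\pm$ vanish exactly where $v$ does.*

(b) *At each point of $Z$ where $v\ne0$, there is a sliding state $\bar z$ with $\Phi'(\bar z)(v,0,q,p)=0$.*

*All these states are real analytic functions of $a,n,n^\perp,q,p$.*

*Proof.* We first check that each $(\xi,\eta,m)\in\mathcal S$ satisfies

$$\rho:=\sqrt{\xi^2+\eta^2-m^2}>0,\qquad \xi\rho<\eta m.\tag{5}$$

If $\xi<-|m|$, then $\rho>|\eta|$ and $\xi\rho<-|m||\eta|$. Otherwise $|\eta|>|m|$, $\eta m>0$, and $-|m|\le\xi<|m|$. In that case $0<\rho\le|\eta|$ and $\xi\rho<|m||\eta|=\eta m$.

(a) Identify the tangent plane with $\mathbb C$ so that $n=1$ and $n^\perp=i$, and write $q=\xi+i\eta$. For a small constant $\alpha\ge0$, put $m=\mu p\cos\alpha$. On a compact neighborhood of $Z$, the triple $(\xi,\eta,m)$ stays in a compact subset of $\mathcal S$, uniformly in small $\alpha$. Define a unit vector $d$ and real numbers $c_1,c_2$ by

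$$q=-(m+i\rho)d,\qquad n=(c_1+ic_2)d.\tag{6}$$

By (5), both $\rho$ and $c_2=(\eta m-\xi\rho)/|q|^2$ have positive lower bounds. For $\alpha>0$ set

$$p_\pm=\frac12\Big(\frac{\rho}{\mu\sin\alpha}\pm p\Big),\qquad q_\pm=-\mu p_\pm e^{\pm i\alpha}d,$$

$$v_\pm=\frac a2\Big(\frac{c_2}{\sin\alpha}\pm\frac{c_1}{\cos\alpha}\Big)e^{\pm i\alpha}d.$$

If $\alpha$ is small, all expressions in large parentheses are positive, so both states satisfy (2). Moreover,

$$p_+-p_-=p,\qquad q_+-q_-=-(m+i\rho)d=q,\qquad v_+-v_-=a(c_1+ic_2)d=v.$$

(b) Use (6) with $\alpha=0$. Put $\bar p=\rho/(\mu ac_2)$ and $\bar z=(d,0,-\mu\bar pd,\bar p)$. The tangent space of the sliding manifold at $\bar z$ is given by

$$\Delta w=0,\qquad \Delta q=-\mu\,\Delta p\,d-\mu\bar p\,\big(\Delta v\cdot(id)\big)\,id.$$

By (6), it contains $(v,0,q,p)$. Since $\Phi$ vanishes on the manifold, the assertion follows. □

The load can be recovered from the boundary states.

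**Lemma 3.** *Let $s\ge4$, and let $U\in H^1(\Omega)$ be a nonzero solution of (1) with $f=0$, of class $H^{s+1/2}$ near $\overline{\Gamma_C}$. Suppose that its state on $\Gamma_C$ is $z_+-z_-$, where both $z_\pm$ satisfy (2). Suppose also that $z_+$ extends to an $H^s$ state with compact support in $\Sigma$ and with zero traction outside $\Gamma_C$. Then (1)-(2) has two distinct solutions for some $f\in H^{s-3/2}(\Omega)$. Both are of class $H^{s+1/2}$ near $\overline{\Gamma_C}$.*

*Proof.* Once the boundary displacement is given, prescribing the traction is equivalent to prescribing $\partial_\nu u$, because $I+(\lambda+1)\nu\nu^T$ is invertible. The trace theorem therefore gives $u_+\in H^{s+1/2}(\Omega)$ that has the state $z_+$ on $\Sigma$ and vanishes near $\partial\Omega\setminus\Sigma$. Take $f=-\operatorname{div}\sigma(u_+)$ and $u_-=u_+-U$. □

We next recall the map $\Lambda:(v,w)\mapsto(q,p)$ from displacement to traction for the half-space $x_3>0$. Let $P$ be the harmonic extension of $(v,w)$, and let $\psi$ be the decaying harmonic function with $\partial_3\psi=\operatorname{div}P$. Then $P-\gamma x_3\nabla\psi$ solves $\operatorname{div}\sigma(u)=0$ and has boundary value $(v,w)$. Computing its traction gives

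$$q=Tv-(1-\gamma)\nabla w,\qquad p=(1+\gamma)|D|w+(1-\gamma)\operatorname{div}v,\tag{7}$$

where $T$ is the Fourier multiplier with symbol $|\omega|I+\gamma\,\omega\omega^T/|\omega|$.

Away from the origin, the kernel $K$ of $T$ is smooth and homogeneous of degree $-3$, and the kernel of $|D|$ is $-(2\pi)^{-1}|x|^{-3}$. The symbol of $\Lambda$ is Hermitian with eigenvalues $|\omega|$, $2|\omega|$, and $2\gamma|\omega|$. We write $N_0:=\Lambda^{-1}$.

For a general body, fix $x_0\in\Gamma_C$ and a boundary chart centered at $x_0$. Express vectors in a smooth orthonormal frame $(e_1,e_2,-\nu)$, where $e_1,e_2$ agree with the coordinate vectors at $x_0$. For a traction $\tau$ supported near $x_0$, let $U_\tau\in H^1(\Omega)$ solve (1) with $f=0$ and $\sigma(U_\tau)\nu=\tau$ on $\Gamma_C$. Denote its boundary value by $N\tau$.

We will use the following known facts.

**Property 4.**

(a) Let $b\in C_c^\infty(\mathbb R^2)$, and let $\varphi$ be smooth and real with $\nabla\varphi\ne0$ on $\operatorname{supp}b$. Write $\Lambda(\omega)$ for the symbol of $\Lambda$. As $k\to\infty$,
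$$\Lambda(be^{ik\varphi})=k\,e^{ik\varphi}\Lambda(\nabla\varphi)b+O(1)$$
locally uniformly [17, Chapter VIII].

(b) Near $x_0$, the operator $N$ is a classical pseudodifferential operator of order $-1$, and its principal symbol at $x_0$ is the symbol of $N_0$; see [17, 18]. By local elliptic regularity, the boundary conditions away from $x_0$ contribute only a smoothing operator.

(c) If $g\in H^{-r}(\mathbb R^2)$ for some $r$, and both $g$ and $|D|g$ vanish on a nonempty open set, then $g=0$ [16, Theorem 1.2].

## 3. Admissible Fields on the Half-Space

In this section $\mu>0$ is arbitrary and fixed. We begin with the profile of the ripple. On $2\pi$-periodic functions, $|D|$ multiplies the $j$th Fourier coefficient by $|j|$.

**Lemma 5.** *There are real trigonometric polynomials $W_1,W_2$ of mean zero such that*

$$\zeta(\theta):=\big(1+|D|W_1,\ (1+\gamma)|D|W_2,\ \mu(1-\gamma)W_2'\big)(\theta)\in\mathcal S\quad\text{for all }\theta.\tag{8}$$

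*Proof.* Put $\beta=\mu(1-\gamma)/(1+\gamma)>0$, and let

$$g(\theta)=i\sum_{j=1}^J\Big(1-\frac jJ\Big)e^{ij\theta},\qquad F=\Big(1-\frac i{2\beta}\Big)g.$$

Let $W$ have mean zero and satisfy $(1+\gamma)|D|W=\operatorname{Re}F$. Since $F$ has only positive frequencies,

$$\mu(1-\gamma)W'=-\beta\operatorname{Im}F.$$

Regard $\Theta(\operatorname{Re}F,-\beta\operatorname{Im}F)$ as a function of $g\in\mathbb C$. It is positively homogeneous and bounded on the unit circle. At $g=\pm1$ its arguments are $\pm(1,1/2)$, so it is continuous and positive there. Consequently

$$\Theta(\operatorname{Re}F,-\beta\operatorname{Im}F)\ge c|\operatorname{Re}g|-C|\operatorname{Im}g|,\tag{9}$$

with constants $c,C>0$ depending only on $\beta$.

The function $1+2\operatorname{Im}g$ is the Fejér kernel, which is nonnegative and has mean one. Hence the mean of $|\operatorname{Im}g|$ is at most one. On the other hand, testing against $(\pi-\theta)/\pi$ gives

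$$\frac1{2\pi}\int_0^{2\pi}|\operatorname{Re}g|\,d\theta\ge\frac1\pi\sum_{j=1}^J\frac{1-j/J}{j}\longrightarrow\infty\qquad(J\to\infty).$$

Fix $J$ so large that the left side of (9) has positive mean.

That function of $\theta$ is bounded and lower semicontinuous, so it is an increasing limit of continuous functions. It therefore strictly dominates a trigonometric polynomial $\xi$ with mean $\bar\xi>0$. Take $W_2=W/\bar\xi$, and define $W_1$ by $1+|D|W_1=\xi/\bar\xi$. Since $\mathcal S$ is a cone, (8) follows. □

We now place this ripple on a rotational displacement. Let $\mathcal A:=\overline{B_2}\setminus B_1$.

**Proposition 6.** *For every $c\in\mathbb R^2$ there is a smooth tangential field $V$, supported in $\mathcal A$, such that $\int V=c$ and such that $V$ and $\Lambda(V,0)$ are admissible on $\mathcal A$.*

*Proof.* Let $r=|x|$, and let $e_r,e_\phi$ be the polar unit vectors. Choose a smooth radial function $a_0$ that is positive in the interior of $\mathcal A$ and zero elsewhere. The field $V_0=a_0e_\phi$ is divergence free. By (7) and symmetry, its pressure is zero and its tangential traction is

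$$|D|V_0=\xi_0(r)e_\phi.$$

For $r=1$ and $r=2$, the kernel of $|D|$ gives

$$\xi_0(r)=-\frac1{2\pi}\int_1^2a_0(t)\,t\int_0^{2\pi}\frac{\cos\alpha\,d\alpha}{(r^2+t^2-2rt\cos\alpha)^{3/2}}\,dt<0.$$

The inner integral is positive, as one sees by pairing $\alpha$ with $\pi-\alpha$. We may therefore choose a radial $\chi\in C_c^\infty(\operatorname{int}\mathcal A)$ with $\chi\ge0$ and $\chi>\xi_0$ on $\mathcal A$. Set

$$V_k=V_0+k^{-1}\chi\,\big(W_1(kr)e_\phi+W_2(kr)e_r\big),\qquad (q_k,p_k)=\Lambda(V_k,0).$$

Apply Property 4(a) to the finitely many harmonics of $W_1,W_2$. Uniformly on $\mathcal A$, we obtain

$$(q_k\cdot e_\phi,\ q_k\cdot e_r,\ \mu p_k)=\chi\,\zeta(kr)-(\chi-\xi_0)(1,0,0)+O(k^{-1}).\tag{10}$$

By Lemma 5, the vectors $\chi(x)\zeta(\theta)-(\chi-\xi_0)(x)(1,0,0)$, with $x\in\mathcal A$ and $\theta\in\mathbb R$, form a compact subset of $\mathcal S$.

For large $k$, the field $V_k$ has no zero in $\operatorname{int}\mathcal A$, because $a_0$ has a positive minimum on $\operatorname{supp}\chi$. Its direction $n_k$ equals $e_\phi$ near $\partial\mathcal A$, so it extends smoothly across $\partial\mathcal A$. It also tends uniformly to $e_\phi$. Choose $n_k^\perp$ close to $e_r$. Since $q_k$ is uniformly bounded, (10) shows that $V_k$ and $(q_k,p_k)$ are admissible for large $k$. Fix such a $k$.

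Rotational symmetry gives $\int V_k=0$. Take a scalar function $b\in C_c^\infty(\operatorname{int}\mathcal A)$ with integral one. Because $\mathcal S$ is an open cone, $V=RV_k+bc$ has the required properties for large $R$. □

By Property 4(c), the traction of such a field cannot have compact support. We will use many small copies of these fields to match the contact region to a free surface. For this purpose we fix a background displacement.

Choose a radial $w_0\in C_c^\infty(\mathbb R^2)$ such that

$$w_0\le0,\qquad w_0=0\ \text{ on }\overline{B_3},\qquad w_0<0\ \text{ on }\overline{B_6}\setminus\overline{B_3}.$$

The kernel of $|D|$ shows that $|D|w_0>0$ on $\overline{B_3}$. Choose a smooth radial $p_0$ that equals $(1+\gamma)|D|w_0$ on $\overline{B_3}$, is positive on $B_6$, and vanishes outside $B_6$. Using the Fourier transform, define

$$v_0=(1-\gamma)^{-1}\nabla\Delta^{-1}\big(p_0-(1+\gamma)|D|w_0\big).$$

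This is a smooth radial vector field whose divergence vanishes on $B_3$. By the divergence theorem and (7),

$$v_0=0\ \text{ on }B_3,\qquad \Lambda(v_0,w_0)=(q_0,p_0),\tag{11}$$

where $q_0$ has a bounded and rapidly decreasing Fourier transform.

**Proposition 7.** *Let $s\ge4$ and $\varepsilon>0$. There are a smooth tangential field $V$, supported in a finite union $Z\subset B_1$ of disjoint closed annuli, and a smooth traction $\tau_0$ with the following properties.*

(a) *$\tau_0=(0,p_0)$ outside $B_2$.*

(b) *$\|N_0\tau_0-(v_0+V,w_0)\|_{H^{s+1}(B_7)}\le\varepsilon$.*

(c) *For every continuous $\tau_1$ with $|\tau_1|\le1$, the field $V$ and the traction $\tau_0+\tau_1$ are admissible on $Z$.*

*Proof.* Let $Y$ be the Hilbert space of tangential fields with norm

$$\|e\|_Y^2=\int\big(|\omega|^{-1}+|\omega|^{2s}\big)|\hat e(\omega)|^2\,d\omega.$$

It embeds in $L^\infty$. Since $|\omega|^{-1}$ is locally integrable, the map $e\mapsto N_0(e,0)$ is bounded from $Y$ to $H^{s+1}(B_7)$.

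Fix $\chi\in C_c^\infty(B_2)$ equal to one near $\overline{B_1}$. For $c\in\mathbb R^2$, the smoothness and decay of $K$ show that $y\mapsto(1-\chi)K(\cdot-y)c$ is a continuous map from $B_1$ to $Y$.

*Step 1.* We show that these fields, together with $C_c^\infty(B_2;\mathbb R^2)$, span a dense subspace of $Y$. Let $g\in Y'$ annihilate them all. Then $g=0$ on $B_2$. For $b\in C_c^\infty(B_1;\mathbb R^2)$,

$$\langle Tg,b\rangle=\langle g,(1-\chi)Tb\rangle=\int\big\langle g,(1-\chi)K(\cdot-y)b(y)\big\rangle\,dy=0.$$

Thus $Tg=0$ on $B_1$. Both $\operatorname{curl}g$ and $\operatorname{div}g$ belong to $H^{-s-1}$, and

$$\operatorname{curl}Tg=|D|\operatorname{curl}g,\qquad \operatorname{div}Tg=(1+\gamma)|D|\operatorname{div}g.$$

By Property 4(c), $\operatorname{curl}g=\operatorname{div}g=0$ everywhere. Since $\hat g$ is a locally integrable function, $g=0$.

*Step 2.* Let $\varepsilon'>0$. By Step 1, there are finitely many distinct points $y_j\in B_1$, vectors $c_j$, and a field $\psi\in C_c^\infty(B_2;\mathbb R^2)$ such that

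$$\Big\|q_0+(1-\chi)\sum_jK(\cdot-y_j)c_j-\psi\Big\|_Y<\varepsilon'.$$

Let $V^j$ be given by Proposition 6 with integral $c_j$. For small $t>0$, put

$$V=\sum_jt^{-2}V^j\Big(\frac{\cdot-y_j}{t}\Big),\qquad Z=\bigcup_j(y_j+t\mathcal A),\qquad e=q_0+(1-\chi)TV-\psi.$$

The continuity noted above gives $\|e\|_Y<\varepsilon'$ for all small $t$. Define

$$\tau_0:=\Lambda(v_0+V,w_0)-(e,0)=\big(\psi+\chi TV,\ p_0+(1-\gamma)\operatorname{div}V\big).$$

The second expression proves (a). The first proves (b), provided that $\varepsilon'$ is small enough.

On the $j$th annulus, the terms $q_0,p_0,e$ and the tractions generated by the other annuli remain bounded as $t\to0$. Hence, uniformly for $x\in\mathcal A$ and $|\tau_1|\le1$,

$$t^3(\tau_0+\tau_1)(y_j+tx)=\Lambda(V^j,0)(x)+O(t^3).$$

Since $\mathcal S$ is an open cone, (c) holds for small $t$. □

To transfer this construction to $\Omega$, define the rescaled operator

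$$(N_\delta\tau)(x):=\delta^{-1}\big(N[\tau(\cdot/\delta)]\big)(\delta x).$$

The next lemma removes the remaining error exactly on $B_4$. It is proved in the Appendix.

**Lemma 8.** *Let $s\ge4$.*

(a) *As $\delta\to0$, $N_\delta\to N_0$ in the norm of operators from $H^s_{\overline{B_6}}$ to $H^{s+1}(B_7)$.*

(b) *There is a constant $C$ such that, for all small $\delta$ and all $E\in H^{s+1}(B_4)$, some $\tau_1\in H^s_{\overline{B_5}}$ satisfies $N_\delta\tau_1=E$ on $B_4$ and $\|\tau_1\|_{H^s}\le C\|E\|_{H^{s+1}(B_4)}$.*

## 4. Nonuniqueness and Nonsingularity Conditions

We can now prove the main result.

**Theorem 9.** *Assume* (A). *For every $\mu>0$ and every integer $l\ge0$, there is $f\in C^l(\overline\Omega;\mathbb R^3)$ for which (1)-(2) has two distinct solutions in $H^1(\Omega;\mathbb R^3)$. Both are of class $C^{l+2}$ up to the boundary near $\overline{\Gamma_C}$ and satisfy (2) at every point of $\Gamma_C$.*

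*Proof.* Take $s=l+4$. Condition (2) is unchanged if the displacement is multiplied by a positive constant. We may therefore describe the boundary states near $x_0$ in the rescaled variables used for $N_\delta$.

*Step 1: the difference field.* For small $\varepsilon$, take $V,Z,\tau_0$ from Proposition 7. By Lemma 8(a), we can then choose $\delta$ so small that

$$\|N_\delta\tau_0-(v_0+V,w_0)\|_{H^{s+1}(B_7)}\le2\varepsilon.$$

Lemma 8(b) provides $\tau_1\in H^s_{\overline{B_5}}$ such that $\tau:=\tau_0+\tau_1$ and $(v,w):=N_\delta\tau$ satisfy

$$(v,w)=(v_0+V,w_0)\quad\text{on }B_4,$$

$$\|\tau_1\|_{L^\infty}+\|w-w_0\|_{L^\infty(B_7)}\le C\varepsilon.$$

The constant $C$ is independent of $\varepsilon$ and $\delta$, and so are $w_0$ and $p_0$.

Let $\mathcal C:=\{(q,p):|q|\le\mu p\}$ be the friction cone. Recall that $p_0$ has a positive minimum on $\overline{B_5}$ and that $w_0$ has a negative maximum on $\overline{B_6}\setminus B_4$. For sufficiently small $\varepsilon$, Proposition 7 and (11) give the following.

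1. On $B_3$ we have $w=0$ and $v=V$. The field $v$ and the traction $\tau$ are admissible on $Z$.
2. Outside $B_2$ we have $\tau\in\mathcal C$, and outside $B_6$ we have $\tau=0$.
3. On $\overline{B_6}$ we have $w\le0$, and near $\partial B_6$ we have $w<0$.

Let $U$ be the elastic field in $\Omega$ generated by this traction. It is nonzero. By local elliptic regularity on $\Sigma$, it is of class $H^{s+3/2}$ near $\overline{\Gamma_C}$. In particular, its gap $w$ is bounded on $\Gamma_C$.

*Step 2: the two boundary displacements.* Near $Z$, take $v_+$ from Lemma 2(a), and extend it by zero. By property 3, there is a smooth function $w_+\ge0$ with compact support in $\Sigma$ such that

$$w_+=0\ \text{ on }\overline{B_6},\qquad w_+\ge w\ \text{ on }\Gamma_C.$$

Put $v_-=v_+-v$ and $w_-=w_+-w$ on $\Gamma_C$.

*Step 3: the two tractions.* Choose a nonnegative $\chi_1\in C_c^\infty(B_3)$ equal to one on $\overline{B_2}$. By property 2, for large $R$ both

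$$\tilde\tau_-:=(0,R\chi_1)\qquad\text{and}\qquad\tilde\tau_+:=\tau+\tilde\tau_-$$

take all their values in $\mathcal C$.

Choose a smooth cutoff $0\le\chi_2\le1$ that equals one on $Z$ and is supported in the part of $B_1$ where Lemma 2(a) applies. With $q_\pm,p_\pm$ from that lemma, set

$$\tau_\pm:=\chi_2\,(q_\pm,p_\pm)+(1-\chi_2)\tilde\tau_\pm.$$

Then $\tau_+-\tau_-=\tau$. Since $\mathcal C$ is convex, $\tau_\pm\in\mathcal C$.

*Step 4: verification.* The states $z_\pm=(v_\pm,w_\pm,\tau_\pm)$ satisfy (2) in each of the following regions.

- On $Z$, this is Lemma 2(a).
- On $B_3\setminus Z$, both displacements vanish and both tractions lie in $\mathcal C$.
- On $B_6\setminus B_3$, the state $z_+$ has zero displacement and traction in $\mathcal C$. The state $z_-$ has zero traction and nonnegative gap.
- On the rest of $\Gamma_C$, both tractions vanish and both gaps are nonnegative.

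The state $z_+$ belongs to $H^s$, because $H^s$ is locally stable under smooth compositions for $s>1$. Lemma 3 and the Sobolev embedding theorem now complete the proof. □

Both solutions are traction free outside a small neighborhood of $x_0$. The theorem therefore also holds for any nonnegative friction coefficient that is a positive constant near one point of $\Gamma_C$. By homogeneity, the load can be made arbitrarily small.

In the quasi-static problem, the last condition in (2) is replaced by $q\cdot\dot v=-\mu p|\dot v|$.

**Corollary 10.** *Assume* (A), *and let $\mu>0$. With $f$ as in Theorem 9, the quasi-static problem with load $tf$, $t\ge0$, and initial displacement zero has two distinct solutions that are linear in $t$.*

*Proof.* If $u_\pm$ are the two static solutions, then $tu_\pm$ are quasi-static solutions. □

We turn to the periodic layer

$$\Omega=(\mathbb R/\mathbb Z)^2\times(0,1),\qquad \Gamma_C=\{x_3=0\},\qquad\Gamma_D=\{x_3=1\}.\tag{12}$$

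The field $(1-x_3)e_1$ has $v=q=e_1$ and $w=p=0$. For boundary data $be^{ikx_2}$ with large $k$, the half-space solution is exponentially small at $x_3=1$. Hence the traction in the layer is given by (7) up to an exponentially small error.

**Theorem 11.** *For the layer (12) and every $\mu>0$, the following statements hold.*

(a) *Some real analytic load has two distinct real analytic solutions, both sliding at every point of $\Gamma_C$.*

(b) *Some real analytic load has a solution, sliding at every point of $\Gamma_C$, at which the linearized FB system has a nonzero real analytic kernel element.*

*Proof.* For $k\in2\pi\mathbb N$, let $U$ solve (1) with $f=0$ and with the boundary values

$$v=e_1+k^{-1}\big(W_1(kx_2)e_1+W_2(kx_2)e_2\big),\qquad w=0.$$

As $k\to\infty$, we have $v\to e_1$ and $(q\cdot e_1,q\cdot e_2,\mu p)=\zeta(kx_2)+o(1)$ uniformly. By Lemma 5, for large $k$ the field $v$ has no zero and is admissible with its traction on all of $\Gamma_C$.

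Lemma 2 gives analytic sliding states $z_\pm$ and $\bar z$. Every analytic state is attained by an analytic displacement of the form

$$(1-x_3)\big(b_0(x_1,x_2)+x_3b_1(x_1,x_2)\big).$$

Let $u_+$ and $\bar u$ be such displacements for $z_+$ and $\bar z$. Then $u_+$ and $u_+-U$ solve the problem with the same load, which proves (a). By Lemma 2(b), $U$ solves the linearized FB system at $\bar u$, which proves (b). □

Finally, we discretize the layer. Let $h$ be a negative integer power of two. Let $V_h$ be the space of continuous piecewise trilinear displacements on the uniform cubic mesh of size $h$ that vanish on $\Gamma_D$. Write $A(u,z)=\int_\Omega\sigma(u):\nabla z$.

Let $x^i$ be the nodes on $\Gamma_C$. The unknowns are $u\in V_h$ and nodal tractions $\tau_i=(q_i,p_i)$. The discrete FB system is

$$E_{\rm FB}(u,\tau):=\begin{bmatrix}z\mapsto A(u,z)-h^2\sum_i\tau_i\cdot z(x^i)\\[1mm] \big(\Phi(u(x^i),\tau_i)\big)_i\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix}.\tag{13}$$

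Here the load $f$ is a linear functional on $V_h$. Every such functional is induced by a body force in $L^2$.

Given nodal values on $\Gamma_C$, the first equation in (13) with $f=0$ determines a displacement and its nodal tractions. The next lemma describes this response. It is proved in the Appendix.

**Lemma 12.** *There is a power of two $M\ge4$, depending only on $\lambda$, such that the following holds for all small $h$. At the nodes with $x_2=jh$, put $\theta_j=(2j-1)\pi/M$. The boundary values $v=(0,\cos\theta_j)$, $w=0$ produce*

$$q=(0,\kappa_1\cos\theta_j),\qquad p=-\kappa_2\sin\theta_j,$$

*where $h\kappa_1$ and $h\kappa_2$ lie between two positive constants depending only on $\lambda$.*

The uniqueness statement in part (a) below is the classical one [12, 13]. Part (b) shows that its order cannot be improved.

**Theorem 13.** *For the discretization (13) of the layer (12), there are constants $c,C,\mu_0>0$, depending only on $\lambda$, with the following properties.*

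(a) *If $0<\mu\le c\,h^{1/2}$, then every element of Clarke's Jacobian of $E_{\rm FB}$ is nonsingular at every point. Each load has exactly one solution, which depends Lipschitz continuously on the load.*

(b) *If $C\,h^{1/2}\le\mu\le\mu_0$, then some load has two distinct solutions, and some load has a solution at which $E_{\rm FB}$ is differentiable with a singular Jacobian. All these solutions slide at every contact node.*

*Proof.* (a) We use the estimate

$$|(I-U)\Delta x+(I-V)\Delta y|^2\le|\Delta x|^2+|\Delta y|^2,\tag{14}$$

which holds for every $[U\ V]\in\partial\phi_{\rm FB}(x,y)$ at every $(x,y)$; see [1, inequality (106)].

Let $(\Delta u,\Delta\tau)$ belong to the kernel of an element of $\partial E_{\rm FB}$. At each node, Clarke's chain rule [19, Section 2.6] gives a convex combination

$$\sum_jt_j(U_j\Delta x+V_j\Delta y_j)=0,$$

where $[U_j\ V_j]\in\partial\phi_{\rm FB}(x,y)$ and

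$$\Delta x=(\mu\Delta p,\Delta q),\qquad \Delta y_j=(\Delta w+\mu\,d_j\cdot\Delta v,\ \mu\Delta v),\qquad |d_j|\le1.$$

Put $\Delta\bar y=\sum_jt_j\Delta y_j$. By (14) and convexity,

$$|\Delta x+\Delta\bar y|^2\le|\Delta x|^2+\sum_jt_j|\Delta y_j|^2\le|\Delta x|^2+|\Delta\bar y|^2+\mu^2|\Delta v|^2.$$

Expanding the left side yields

$$\Delta p\,\Delta w+\Delta q\cdot\Delta v\le\mu|\Delta p||\Delta v|+\tfrac\mu2|\Delta v|^2.\tag{15}$$

Write $\|g\|_h^2=h^2\sum_i|g_i|^2$ and $\|u\|_A^2=A(u,u)$. Test the linearized equilibrium equation with the field that equals $\Delta p_ie_3$ at the contact nodes and vanishes at all other nodes. This gives the first estimate below. The second follows from the trace and Korn inequalities:

$$\|\Delta p\|_h\le C_0h^{-1/2}\|\Delta u\|_A,\qquad \|\Delta v\|_h\le C_0\|\Delta u\|_A.$$

Testing with $\Delta u$ and using (15), we obtain

$$\|\Delta u\|_A^2\le\tfrac32C_0^2\,\mu h^{-1/2}\|\Delta u\|_A^2.$$

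If $c$ is small, then $\Delta u=0$, and the equilibrium equation gives $\Delta\tau=0$.

By Clarke's inverse function theorem [19, Theorem 7.1.1], $E_{\rm FB}$ has a Lipschitz inverse near the origin. Since $E_{\rm FB}$ is positively homogeneous, it has a global Lipschitz inverse.

(b) By taking $C$ large, we may assume that $h$ is small. Prescribe

$$v=(1,h^{1/2}\cos\theta_j),\qquad w=0,$$

and let $U_h$ be the resulting displacement with zero load. The field $(1-x_3)e_1$ belongs to $V_h$, so Lemma 12 gives

$$q=(1,\kappa_1h^{1/2}\cos\theta_j),\qquad p=-\kappa_2h^{1/2}\sin\theta_j.$$

Since $4$ divides $M$, both $|\sin\theta_j|$ and $|\cos\theta_j|$ are at least $\sin(\pi/M)$.

Let $n=v/|v|$ and $(\xi,\eta,m)=(q\cdot n,q\cdot n^\perp,\mu p)$. For some constants $c_1,C_1>0$ depending only on $\lambda$,

$$\xi=\frac{1+\kappa_1h\cos^2\theta_j}{|v|}\le C_1,\qquad |\eta|=\frac{(\kappa_1-1)h^{1/2}|\cos\theta_j|}{|v|}\ge c_1h^{-1/2},$$

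$$c_1\mu h^{-1/2}\le|m|\le C_1\mu h^{-1/2}.$$

If $C>C_1/c_1$ and $\mu_0<c_1/C_1$, then $\xi<|m|<|\eta|$. At each node, choose the sign of $n^\perp$ so that $\eta m>0$. Then $(\xi,\eta,m)\in\mathcal S$.

Apply Lemma 2 at each node. Choose $(u_+,\tau_+)$ with the nodal states $z_+$, and define $f$ by (13). Subtracting $U_h$ and its tractions gives a second solution with the same load and with the nodal states $z_-$.

In the same way, the states $\bar z$ define a solution for some load. By Lemma 2(b), $U_h$ and its tractions form a nonzero kernel vector of the Jacobian at that solution. □

## 5. Conclusions

For a homogeneous isotropic compressible body in three dimensions satisfying (A), no positive bound on the friction coefficient guarantees uniqueness for all loads. On the periodic layer, strict complementarity and analytic data restore neither uniqueness nor nonsingularity of the FB system. On uniform dyadic trilinear meshes of the layer, both properties hold for all loads up to a threshold of exact order $h^{1/2}$. In particular, no mesh-independent threshold exists for this discretization.

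The loads constructed here depend on $\mu$ and oscillate rapidly, so the results do not conflict with criteria that restrict the solution, such as [10]. The construction needs two tangential directions and the coupling term $(1-\gamma)\operatorname{div}v$ in (7). It does not settle the planar or the incompressible problem.

## Appendix

*Proof of Lemma 8.* (a) By Property 4(b), after inserting fixed cutoffs near $x_0$, the operator $N$ has a classical full symbol $\mathsf n(x,\omega)$ of order $-1$. The symbol of $N_\delta$ is

$$\mathsf n_\delta(x,\omega)=\delta^{-1}\mathsf n(\delta x,\omega/\delta).$$

For bounded $x$ and $|\omega|\ge1$, it differs from the symbol of $N_0$ by $O(\delta)$ in every seminorm of order $-1$. The high-frequency parts therefore converge in the stated operator norm.

For $0<|\omega|\le2$, the symbol $\mathsf n_\delta$ and each of its $x$-derivatives are bounded by $C|\omega|^{-1}$ and converge pointwise to those of $N_0$. This bound is integrable in two dimensions. By dominated convergence, the kernels of the low-frequency parts converge in $C^\infty$ on bounded sets. This proves (a).

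(b) Consider the operator

$$R_0:H^s_{\overline{B_5}}\to H^{s+1}(B_4),\qquad R_0\tau=(N_0\tau)|_{B_4}.$$

Its adjoint maps $g\in H^{-s-1}_{\overline{B_4}}$ to $(N_0g)|_{B_5}\in H^{-s}(B_5)$. Since $N_0$ is elliptic and $\overline{B_4}\subset B_5$,

$$\|g\|_{H^{-s-1}}\le C\big(\|N_0g\|_{H^{-s}(B_5)}+\|g\|_{H^{-s-2}}\big).$$

By Rellich's theorem, the adjoint has closed range.

If $N_0g=0$ on $B_5$, then $g$ is smooth by ellipticity, and $\langle N_0g,g\rangle=0$. The symbol of $N_0$ is positive definite, so $g=0$. Thus $R_0$ is surjective and has a bounded right inverse. By (a) and a Neumann series, the corresponding operators for small $\delta$ have uniformly bounded right inverses. □

*Proof of Lemma 12.* Put $k=2\pi/(Mh)$, which is a multiple of $2\pi$ when $h\le1/M$. For a unit vector $b\in\mathbb C^3$, let $U^b$ be the solution in the layer with zero load and boundary value $be^{ikx_2}$. Let $U_h^b$ be the discrete solution with the same nodal boundary values.

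The half-space formula gives $|\nabla^jU^b|\le Ck^je^{-kx_3/2}$ for $j\le2$. Hence the nodal interpolant $I_hU^b$ satisfies

$$\|U^b\|_A\le Ck^{1/2},\qquad \|U^b-I_hU^b\|_A\le Ck^{1/2}/M.$$

The field $U_h^b-I_hU^b$ vanishes on the whole boundary, so it is $A$-orthogonal to both $U_h^b$ and $U^b$. It follows that

$$\|U_h^b-U^b\|_A\le Ck^{1/2}/M.$$

By translation invariance, the nodal traction of $U_h^b$ is $(\Lambda_hb)e^{ikx_2}$ for a matrix $\Lambda_h$. Its entries are the values $A(U_h^b,\overline{U_h^{b'}})$ for coordinate vectors $b,b'$. The same formula holds for the continuous traction. Therefore

$$\|\Lambda_h-\Lambda(ke_2)\|\le Ck/M+o(1)\qquad(h\to0),$$

with $C$ independent of $M$.

The reflections $x_1\mapsto-x_1$ and $x_2\mapsto h-x_2$ preserve the mesh and the form $A$. They force the response to $v=(0,\cos\theta_j)$, $w=0$ to have the form stated in the lemma. Comparison with (7) gives

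$$|\kappa_1-(1+\gamma)k|+|\kappa_2-(1-\gamma)k|\le Ck/M+o(1).$$

Choose $M$ so large that $C/M<(1-\gamma)/4$, and then take $h$ small. □
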